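# The approximation threshold for minimizing the memory of a flow network

Claude

*Autonomous unpublished manuscript*

**Abstract** A flow in a directed graph with $n$ positively weighted interior nodes can be steered by choosing constant transition probabilities. Dao and Noll proposed to choose them so that the Hankel norm of the resulting discrete-time system is minimal. We determine how well this program can be approximated in polynomial time. Routing along shortest paths is within the factors $2n$ and $\frac1\pi\ln(n\kappa)+2$ of the global optimum, where $\kappa$ is the ratio of the largest to the smallest weight. We prove that, for every fixed $\varepsilon>0$, achieving either $(2-\varepsilon)n$ or $(\frac1\pi-\varepsilon)\ln(n\kappa)$ is NP-hard. The first hardness result uses weights written in binary, and the second holds for polynomially bounded weights. We also show that for stable positive discrete-time systems without direct transmission, the classical factor $2n$ between the $H_\infty$-norm and the Hankel norm can be replaced by $2\nu+O(\log n)$. Here $\nu$ is the largest number of disjoint cycles in the state graph. The term $2\nu$ is necessary for every graph.

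**Keywords** Hankel norm · flow in a graph · positive system · shortest path · disjoint cycles · hardness of approximation

## 1 Introduction

A network remembers its past inflow for as long as material remains inside. When the entrances of a fairground close, this memory is the crowd that has yet to leave. Dao and Noll [5, Sect. 7] measure it by the Hankel norm from the inflow to a weighted head count. They minimize this norm over the transition probabilities, using a bundle method with a local optimality certificate.

There is an obvious competitor: send every visitor along a path of least total weight. We ask how much can be gained over this rule, and whether an efficient algorithm can secure the gain.

For equal weights nothing can be gained. For unequal weights the gain can be large, because the Hankel norm hardly adds up contributions that occur on different time scales. It then pays to keep different visitors waiting for very different lengths of time. With $n$ interior nodes and weight ratio $\kappa$, the gain is at most
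$$
\min\Big\{2n,\ \ 2\nu+\tfrac4\pi\ln\big((\nu+1)\ell\big)+3,\ \ \tfrac1\pi\ln(n\kappa)+2\Big\}.
$$
Here $\nu$ is the largest number of node-disjoint cycles, and $\ell$ the largest number of interior nodes on a path. Our main result, Theorem 3, says that it is NP-hard to tell networks where the gain is at most $1+\varepsilon$ from networks where it is at least $(2-\varepsilon)n$. The same holds with $(\frac1\pi-\varepsilon)\ln(n\kappa)$ in place of $(2-\varepsilon)n$. Thus, unless $\mathrm P=\mathrm{NP}$, shortest paths have the best worst-case guarantee of any polynomial-time method in these two measures, including the leading constants.

The first and third upper bounds follow quickly from classical inequalities. These are the bound by twice the sum of the Hankel singular values [4, 7, 11], and Landau's estimate for partial sums [15]. The second rests on a new inequality for positive systems, Theorem 1. It determines the largest ratio of the $H_\infty$-norm to the Hankel norm on every state graph, up to an absolute factor and also up to an additive $O(\log n)$.

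Network design for the $H_\infty$-norm is often tractable [14, 16], because for a positive system this norm is the static gain. NP-hardness is known for several structured control problems [3], and for choosing stationary policies in decision processes with several discount factors [8]. We know of no earlier global guarantee or hardness result for the program of [5]. Our reduction uses the switch of Fortune, Hopcroft and Wyllie [9]. Chaining copies of a disjoint paths instance to enlarge a gap is also an established idea, see [2]. The additional difficulty here is that a random walk needs no disjoint paths to cross such a chain and come back. We show that in their absence it must either hesitate many times on the way out, or be thrown back exponentially often on the way home.

Section 2 sets up the program, and Sect. 3 quantifies the effect of waiting. The inequality for positive systems is proved in Sect. 4 and applied to shortest paths in Sect. 5. Sections 6 and 7 contain the hardness proof. Two examples follow in Sect. 8.

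### Notation

Inequalities between vectors or matrices are entrywise, and $\mathbf 1$ is the vector of ones. We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm. Paths and cycles are directed and simple, loops count as cycles, and *disjoint* means node-disjoint. For a summable sequence $h$ of numbers or matrices, $H(h)=[h(s+t)]_{s,t\ge0}$ is its Hankel matrix, acting on square summable sequences. We put
$$
\Lambda(T)=1+\frac{1+\ln T}{\pi}.
$$
We shall use Hilbert's inequality [13], which says that $[1/(s+t+1)]_{s,t\ge0}$ has norm $\pi$.

## 2 Flow networks and their Hankel norm

A *positive system* of order $n$ is a system
$$
G:\quad \xi(t+1)=P^\top\xi(t)+Bw(t),\qquad z(t)=C\xi(t),
$$
with $P\in\mathbb R^{n\times n}$ and $P,B,C\ge0$. It is stable if the spectral radius of $P$ is less than $1$. With $h(t)=C(P^\top)^tB$, we then have
$$
\|G\|_H=\|H(h)\|\le\|G\|_\infty=\Big\|\sum_{t\ge0}h(t)\Big\|. \tag{1}
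$$
Equivalently, $\|G\|_H^2$ is the largest eigenvalue of the product of the two Gramians, which is the quantity computed in [5]. We use freely that $\|H(h)\|$ is monotone in $h\ge0$ and does not increase when initial terms of $h$ are deleted.

A *network* is a finite directed graph whose nodes are entries, exits and $n$ interior nodes. Arcs lead from entries to interior nodes, and from interior nodes to interior nodes or exits. We assume that an exit can be reached from every node. Each interior node $v$ has a weight $c_v>0$, and $\kappa=\max c_v/\min c_v$.

A *routing* $\mathbf x$ assigns to each entry and each interior node a probability distribution on its outgoing arcs. Let $P$ be the transition matrix between interior nodes, and $b_i$ the distribution at entry $i$. The routing defines a positive system $G(\mathbf x)$, in which $B$ has columns $b_i$ and $C=c^\top$. If $X_0,X_1,\dots$ is the walk of a visitor from entry $i$, with $X_0$ distributed as $b_i$, then
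$$
h_i(t)=b_i^\top P^tc=\mathbb E\,c_{X_t},
$$
where the weight is zero once the visitor has left. We call $\mathbf x$ *admissible* if $G(\mathbf x)$ is stable, that is, if the walk from every node exits almost surely. Program (21) of [5] is
$$
\gamma^*=\inf\{\|G(\mathbf x)\|_H:\ \mathbf x\text{ admissible}\}. \tag{2}
$$

We need three lower bounds for the Hankel norm. The first two are the classical ones mentioned in the introduction.

**Lemma 1** *Let $G$ be a stable positive system of order $n$.*

(i) *$\|G\|_\infty\le2n\|G\|_H$. If $h$ is scalar, $n$ may be replaced by the rank of $H(h)$.*

(ii) *$\|\sum_{t<T}h(t)\|\le\Lambda(T)\|G\|_H$ for every integer $T\ge1$.*

(iii) *If $h$ is scalar and $1\le T\le L$ are integers, then $\|G\|_H\ge(1-T/L)\sum_{t=L}^{L+T}h(t)$.*

*Proof* A nonnegative matrix $M$ satisfies $\|M\|=u^\top Mv$ for some nonnegative unit vectors $u,v$. The sequence $u^\top h(t)v$ comes from a positive system with the same $P$, and its Hankel norm is at most $\|G\|_H$. We may therefore assume that $h$ is scalar.

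For (i), write $\sum_th(t)=\operatorname{Tr}H(h)+\operatorname{Tr}H(h(1+\cdot))$. Both matrices have norm at most $\|G\|_H$ and rank at most $\operatorname{rank}H(h)\le n$.

For (ii), let $a_k=4^{-k}\binom{2k}{k}$ for $k<T$, and $a_k=0$ otherwise. These are the first Taylor coefficients of $(1-z)^{-1/2}$, so $(a*a)(t)=1$ for $t<T$. Hence $\sum_{t<T}h(t)\le a^\top H(h)a$. Since $a_k^2\le1/(\pi k)$ for $k\ge1$, we have $\|a\|^2\le\Lambda(T)$.

For (iii), let $a$ be the indicator of $\{0,\dots,L\}$. Then $\|a\|^2=L+1$, and $(a*a)(t)\ge L+1-T$ for $L\le t\le L+T$. □

## 3 The effect of waiting

Suppose a visitor is sent to one of $K$ rooms, chosen uniformly, and leaves room $k$ with probability $\eta_k$ at each step. The number of additional steps spent in the room has the distribution
$$
g(t)=\frac1K\sum_{k=1}^K\eta_k(1-\eta_k)^t,\quad t\ge0, \tag{3}
$$
and we put $g(t)=0$ for $t<0$. Although $g$ has total mass one, its Hankel norm can be small.

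**Lemma 2** *Let $0<\delta\le\frac1{10}$, let $K,n\ge1$ be integers, and put $\eta_k=(\delta/n)q^{k-1}$. For every integer $0\le t_0\le n$ we have $\|H(g(\cdot-t_0))\|\le\theta$ in each of the cases*
$$
\text{(a)}\quad q=\delta^2,\ \ \theta=\frac1{2K(1-\delta)^6};\qquad\quad
\text{(b)}\quad q=1-\delta,\ \ \theta=\frac{\pi}{(1-\delta)\delta K}.
$$

*Proof* For $t\ge0$ we have $g(t-t_0)\le(1-\delta/n)^{-n}g(t)\le g(t)/(1-\delta)$. It suffices to show $\|H(g)\|\le(1-\delta)\theta$.

In case (a), let $f_k$ be the unit vector proportional to $((1-\eta_k)^t)_{t\ge0}$. Then
$$
H(g)=\frac1K\sum_k\frac{f_kf_k^\top}{2-\eta_k},\qquad
0\le f_j^\top f_k\le\frac{2\sqrt{\eta_j\eta_k}}{\max\{\eta_j,\eta_k\}}=2\delta^{|j-k|}.
$$
The Gram matrix of the $f_k$ thus has norm at most $1+4\delta/(1-\delta)\le(1-\delta)^{-4}$. As $2-\eta_k\ge2(1-\delta)$, the claim follows.

In case (b), the intervals $[q\eta_k,\eta_k]$ have lengths $\delta\eta_k$ and do not overlap. Therefore
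$$
\delta Kg(t)\le\int_0^1(1-s)^t\,\mathrm ds=\frac1{t+1},
$$
and Hilbert's inequality applies. □

## 4 A cycle bound for positive systems

Disjoint cycles can serve as the rooms of Lemma 2. We now show that, up to a logarithmic term, they account for the whole gap between the two norms in (1).

Let $D$ be a nonempty finite directed graph. Let $\nu$ be the largest number of disjoint cycles in $D$, and $\ell$ the largest number of nodes on a path. Put
$$
r=(\nu+1)\ell .
$$
A matrix $P$ is *supported on* $D$ if $P_{uv}\ne0$ only for arcs $(u,v)$ of $D$. We denote by $\rho(D)$ the supremum of $\|G\|_\infty/\|G\|_H$ over all nonzero stable positive systems with $P$ supported on $D$. The numbers of inputs and outputs are arbitrary.

In general, no set of $\nu$ nodes meets all cycles of $D$. The next lemma shows that for each Markov chain on $D$, some set of $\nu$ nodes nevertheless intercepts the walk quickly. The proof combines the forest description of Markov chains [1, 10] with the choice of a maximal minor, a device familiar from low-rank approximation [12].

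For a node set $S$ with complement $U$, let $\Gamma_S$ be the matrix that equals $(I-P_{UU})^{-1}$ on $U\times U$ and vanishes elsewhere. Its $(u,v)$ entry is the expected number of visits to $v$, starting at $u$, before the walk reaches $S$ or exits.

**Lemma 3** *Let $P\ge0$ be supported on $D$, with $P\mathbf 1\le\mathbf 1$ and spectral radius less than $1$. There is a set $S$ of $\nu$ nodes such that*
$$
\Gamma_S\mathbf 1\le r^2\mathbf 1\qquad\text{and}\qquad \zeta^\top\Gamma_S\le r^2\zeta^\top
$$
*for every strictly positive vector $\zeta$ with $\zeta^\top P\le\zeta^\top$.*

*Proof* 1. Let every node $u$ independently select at most one successor, choosing $v$ with probability $P_{uv}$. Distinct cycles of the resulting random graph are disjoint, so there are at most $\nu$ of them.

Put $\Delta(S)=\det(I-P_{UU})$, the empty determinant being $1$. This determinant is the sum, over all families of disjoint cycles in $U$, of the product of their arc probabilities, with one factor $-1$ for each cycle. By inclusion and exclusion,
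$$
\Delta(S)=\mathbb P(S\text{ meets every cycle of the random graph}).
$$
It is positive because $I-P_{UU}$ is invertible.

2. Choose $S$ to maximize $\Delta$ among the sets of $\nu$ nodes, and let $v\notin S$. If $S'=S\cup\{v\}$ meets all cycles of the random graph, then one of its $\nu+1$ nodes is not needed for this. Hence
$$
\Delta(S')\le\sum_{u\in S'}\Delta(S'\setminus\{u\})\le(\nu+1)\Delta(S).
$$
By Cramer's rule $(\Gamma_S)_{vv}=\Delta(S')/\Delta(S)\le\nu+1$. The Markov property gives $(\Gamma_S)_{uv}\le(\Gamma_S)_{vv}\le\nu+1$ for every $u$.

3. Let $F$ be the node set of $\nu$ disjoint cycles of $D$. Then $|F|\le\nu\ell$, and $F$ meets every cycle. Take the part of a trajectory before it reaches $S$ or exits, and cut it just before each visit to $F$. Every piece is a path, so it has at most $\ell$ nodes. By step 2,
$$
\Gamma_S\mathbf 1\le\ell\big(1+(\nu+1)\nu\ell\big)\mathbf 1\le r^2\mathbf 1 .
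$$

4. Let $Z=\operatorname{diag}(\zeta)$. The matrix $Z^{-1}P^\top Z$ is substochastic and supported on the reverse of $D$, which has the same $\nu$ and $\ell$. Its matrix of expected visits for the set $S$ is $Z^{-1}\Gamma_S^\top Z$, with the same diagonal as $\Gamma_S$. Step 3 therefore applies to it and gives the second inequality. □

**Theorem 1** *For every nonempty finite directed graph $D$,*
$$
\max\Big\{2\nu,\ \frac1\pi\ln(\ell+1)\Big\}\ \le\ \rho(D)\ \le\ 2\nu+\frac4\pi\ln\big((\nu+1)\ell\big)+3 .
$$

*Proof* 1. We begin with the lower bounds. If $\nu\ge1$, take $K=\nu$ disjoint cycles. Put $P_{uv}=1-\eta_k$ on the arcs of the $k$th cycle and output weight $\eta_k$ on its nodes. Feed one node of each cycle with input weight $1/K$. This realizes (3), and Lemma 2(a) with $\delta\to0$ gives $\rho(D)\ge2\nu$.

A path with $\ell$ nodes realizes the sequence equal to $1/(t+1)$ for $t<\ell$ and zero afterwards. Its sum is at least $\ln(\ell+1)$, and its Hankel norm is at most $\pi$.

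2. For the upper bound we may assume, as in Lemma 1, that $h(t)=b^\top P^tc$ is scalar, with $b,c\ge0$ and $\sum_th(t)=1$. Delete all nodes that cannot be reached from the support of $b$ or cannot reach the support of $c$. This preserves $h$ and does not increase $\nu$ or $\ell$. Now $(I-P)^{-1}c$ is strictly positive, and after a diagonal similarity it equals $\mathbf 1$. Thus
$$
P\mathbf 1+c=\mathbf 1,\qquad \sum_tP^tc=\mathbf 1,\qquad b^\top\mathbf 1=1 .
$$
The vector $\zeta^\top=\sum_sb^\top P^s$ is strictly positive. It satisfies $\zeta^\top P\le\zeta^\top$ and $\zeta^\top P^tc\le1$ for all $t$.

3. We claim that $H=H(h)$ has rank at most $r$. Write
$$
\sum_th(t)z^t=\frac{b^\top\operatorname{adj}(I-zP)\,c}{\det(I-zP)} .
$$
Each term of the denominator comes from a family of disjoint cycles, so its degree is at most $\nu\ell$. Each term of the numerator comes from a path together with such a family, so its degree is at most $\ell-1+\nu\ell=r-1$. Hence $h(t)$ satisfies a fixed linear recurrence of order at most $r$ for all $t\ge r$. This proves the claim, and Lemma 1(i) gives
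$$
\|H\|\ge\frac1{2r}. \tag{4}
$$

4. Let $T=8r^4$, and let $\bar H$ be the Hankel matrix of the averaged sequence $\frac1T\sum_{j<T}h(\cdot+j)$. It is the product of an average of backward shifts with $H$. So its norm is at most $\|H\|$ and its rank is at most $r$. We show that it is close to a matrix of rank at most $\nu$.

Take $S$ from Lemma 3. The columns of $\Pi=I-\Gamma_S(I-P)$ outside $S$ vanish, so $\operatorname{rank}\Pi\le\nu$. Inserting $I=\Pi+\Gamma_S(I-P)$ yields
$$
\bar H_{st}=b^\top P^s\,\Pi\Big(\frac1T\sum_{j<T}P^j\Big)P^tc+E_{st},\qquad
E_{st}=\frac1T\,b^\top P^s\Gamma_S(P^t-P^{t+T})c .
$$
The first term defines a matrix of rank at most $\nu$. By step 2 and Lemma 3,
$$
\sum_t|E_{st}|\le\frac2Tb^\top P^s\Gamma_S\mathbf 1\le\frac{2r^2}T,\qquad
\sum_s|E_{st}|\le\frac1T\zeta^\top\Gamma_S(P^t+P^{t+T})c\le\frac{2r^2}T .
$$
Schur's test gives $\|E\|\le2r^2/T$. This bounds all singular values of $\bar H$ after the first $\nu$, and so
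$$
\operatorname{Tr}\bar H\le\nu\|H\|+2r^3/T .
$$

5. Since $T$ is even, every $h(t)$ with $t\ge T$ has coefficient $\frac12$ in $\operatorname{Tr}\bar H=\frac1T\sum_{j<T}\sum_sh(2s+j)$. Using Lemma 1(ii) and (4), we obtain
$$
1\le\sum_{t<T}h(t)+2\operatorname{Tr}\bar H\le\big(\Lambda(T)+2\nu\big)\|H\|+\frac1{2r}\le\big(\Lambda(T)+2\nu+1\big)\|H\| .
$$
Finally, $\Lambda(8r^4)+1\le3+\frac4\pi\ln r$, because $1+\ln8<\pi$. □

*Remark 1* Positivity of the realization is essential. Every scalar system of order $n$ has a companion realization, in which all cycles share one node. Yet by Lemma 2(a) the ratio of the two norms can be arbitrarily close to $2n$.

## 5 Shortest path routing

The weight of a path in a network is the sum of the weights of its interior nodes. A *shortest path routing* $\mathbf x^{\rm sp}$ is a deterministic routing that follows, from every node, a path of least weight to the exits. It is admissible and can be computed by Dijkstra's algorithm [6].

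**Theorem 2** *Let $D$ be the graph induced by the $n$ interior nodes of a network. Every shortest path routing satisfies*
$$
\|G(\mathbf x^{\rm sp})\|_H\le\min\Big\{2n,\ \rho(D),\ \frac1\pi\ln(n\kappa)+2\Big\}\,\gamma^* .
$$
*If all weights are equal, then $\mathbf x^{\rm sp}$ is a global minimizer of (2).*

*Proof* Scale the weights so that $\min c_v=1$. Let $d_i$ be the least weight of a path from entry $i$ to an exit. By (1), $\|G(\mathbf x^{\rm sp})\|_H\le\|d\|$.

Let $\mathbf x$ be admissible, and put $T=\lceil n\kappa\rceil\ge d_i$. During the times $0,\dots,T-1$, a visitor from entry $i$ either completes a walk to an exit or makes $T$ visits to interior nodes. In both cases the weight collected is at least $d_i$. Hence
$$
\|d\|\le\Big\|\sum_{t<T}h(t)\Big\|\le\|G(\mathbf x)\|_\infty .
$$
The three bounds now follow from Lemma 1(i), the definition of $\rho(D)$, and Lemma 1(ii). For the last one, note that $\Lambda(T)\le\Lambda(2n\kappa)\le\frac1\pi\ln(n\kappa)+2$.

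If all weights equal $1$, every routing has $h_i(t)=1$ for $t<d_i$, and $\mathbf x^{\rm sp}$ has $h_i(t)=0$ for $t\ge d_i$. Monotonicity of the norm gives optimality. □

## 6 Random walks in a corridor

To prove hardness, we place the rooms of Sect. 3 at the end of a corridor. Visitors can go to the rooms and return along disjoint paths if a given formula is satisfiable. Otherwise the round trip will turn out to be very expensive.

The building block is the construction of [9]. We include the proof because we need the additional set $A$.

**Lemma 4** *From a 3-CNF formula $\varphi$ one can construct in polynomial time a directed graph $\mathcal C$ with the following properties. It has two nodes $s_1,s_2$ without incoming arcs, two further nodes $t_1,t_2$ without outgoing arcs, and a node set $A\not\ni s_2$ that induces an acyclic subgraph. Moreover:*

(i) *$s_1$ reaches $t_1$, $s_2$ reaches $t_2$, and every node reaches $t_1$ or $t_2$.*

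(ii) *If $\varphi$ is satisfiable, there are disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$, the first of which lies in $A$.*

(iii) *If $\varphi$ is unsatisfiable, every path from $s_1$ to $t_1$ meets every path from $s_2$ to $t_2$.*

*Proof* Number the occurrences of literals in $\varphi$ by $i=1,\dots,M$. For each $i$ and each $\sigma\in\{0,1\}$, introduce the nodes and arcs
$$
a_i\to x_i^\sigma\to y_i^\sigma\to a_{i-1},\qquad
e_{i-1}\to y_i^\sigma\to z_i^\sigma\to e_i,\qquad
z_i^\sigma\to x_i^{1-\sigma}.
$$
We call the last arc *gate* $(i,\sigma)$.

Append to $e_M$ a series of stages, one for each variable and one for each clause. A stage consists of alternative *tracks* from the end of the preceding stage, or from $e_M$, to a new end node. A track runs through a given list of gates, with new arcs making the connections. A variable has one track for each of its two literals, running through the gates $(i,0)$ of all occurrences of that literal. A clause has one track for each of its occurrences $i$, running through gate $(i,1)$.

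Put $s_1=a_M$, $t_1=a_0$, $s_2=e_0$, and let $t_2$ be the end of the last stage. Let $A$ consist of all nodes $a_i,x_i^\sigma,y_i^\sigma$. The only arcs within $A$ are those in the first group above, so $A$ is acyclic. Property (i) is immediate.

Given a satisfying assignment, put $\sigma_i=0$ if occurrence $i$ is true and $\sigma_i=1$ otherwise. Let the first and the second path use, respectively, the segments
$$
a_i,\ x_i^{1-\sigma_i},\ y_i^{1-\sigma_i},\ a_{i-1}\qquad\text{and}\qquad e_{i-1},\ y_i^{\sigma_i},\ z_i^{\sigma_i},\ e_i. \tag{5}
$$
Both ends of gate $(i,1-\sigma_i)$ remain free. The second path can therefore continue along the tracks of the false literals, and along the track of one true occurrence in each clause. This proves (ii).

Conversely, suppose two disjoint paths exist. We show by induction on $i$ that they contain the segments (5) for some $\sigma_i$. The first path contains $a_{i-1}$ and the second contains $e_{i-1}$. Let $y_i^{\sigma_i}$ be the successor of $e_{i-1}$. Disjointness forces the predecessor of $a_{i-1}$ to be $y_i^{1-\sigma_i}$, preceded by $x_i^{1-\sigma_i}$. It also forces the successor of $y_i^{\sigma_i}$ to be $z_i^{\sigma_i}$. The two ends of gate $(i,\sigma_i)$ now lie on different paths. So $z_i^{\sigma_i}$ is followed by $e_i$, and $x_i^{1-\sigma_i}$ is preceded by $a_i$, which completes the induction.

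After $e_M$, the second path can use none of the nodes $a_i,e_i,y_i^\sigma$. It therefore follows one complete track in every stage, and it uses no gate $(i,\sigma_i)$. Declare false the literals whose tracks it follows. In each clause stage it uses some gate $(i,1)$. Then $\sigma_i=0$, gate $(i,0)$ is unused, and occurrence $i$ is true. This proves (iii). □

A *cell* is a copy of $\mathcal C$ without the nodes $t_1,t_2$. Let $N$ be its number of nodes. For positive integers $L,R,K$ we build a network as follows.

- Take cells $1,\dots,R$. In cell $j$, denote the copy of $s_1$ by $u_j$ and the copy of $s_2$ by $v_{j+1}$. Add a node $u_{R+1}$, the *hub*, and a node $v_1$, the *door*.
- Let the arcs of cell $j$ that ended in $t_1$ end in $u_{j+1}$, and those that ended in $t_2$ end in $v_j$.
- Add $K$ rooms. Each has an arc from the hub, a loop, and an arc to $v_{R+1}$.
- Join a single entry to $u_1$ through a path of $L$ interior nodes, and join the door to a single exit.

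Thus $X_L=u_1$ for every routing. The nodes $u_1,u_2,\dots$ mark the way out, and $v_{R+1},v_R,\dots$ the way home. By Lemma 4(i), the exit can be reached from every node.

Fix an admissible routing, and let $\tau$ be the first time at which the visitor is at the hub or the door. Define

- $p=\mathbb P(X_\tau=u_{R+1})$;
- $m_j$, the expected number of visits to $v_j$ up to and including time $\tau$;
- $k_j$, the expected number of visits to $v_j$ during the whole walk.

**Proposition 1** *If $\varphi$ is unsatisfiable and $p>0$, then $\bar m=\frac1R\sum_{j=1}^Rm_j$ is positive, and*
$$
k_{R+1}\ge p\,(1+p/\bar m)^R .
$$

*Proof* 1. Let $\alpha_j$ be the probability that a walk starting at $u_j$ first leaves cell $j$ to $u_{j+1}$. Let $\beta_j$ be the probability that a walk starting at $v_{j+1}$ first leaves it to $v_j$. We claim that
$$
\alpha_j+\beta_j\le1. \tag{6}
$$

View the routing in cell $j$ as a chain on $\mathcal C$, and let $f(v)$ be the probability of absorption at $t_1$ from $v$. If (6) fails, then $f(s_1)>f(s_2)$. Let $W$ be the set of nodes reachable from $s_1$ within $\{f\ge f(s_1)\}$ along arcs of positive probability. Then $t_2\notin W$.

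Suppose also $t_1\notin W$. A node that maximizes $f$ on $W$ has no successor of positive probability with a larger value. Its value is the average over its successors, so all of them are again maximizers in $W$. The maximizers then form a closed set, contrary to admissibility.

Hence there is a path from $s_1$ to $t_1$ in $\{f\ge f(s_1)\}$. The same argument for $1-f$ gives a path from $s_2$ to $t_2$ in $\{f\le f(s_2)\}$. These paths are disjoint, which contradicts Lemma 4(iii).

2. The part of the network consisting of the cells with index at least $j$, the hub and the rooms is entered only at $u_j$ and left only to $v_j$. So visits to $u_j$ and $v_j$ alternate, starting with $u_j$ and ending with $v_j$. The expected number of visits to $u_j$ is therefore $k_j$ in total, and $m_j+p$ up to time $\tau$. Moreover $k_1=1$, $m_1=1-p$ and $m_{R+1}=0$.

3. Counting arrivals at $u_{j+1}$ from cell $j$, first in total and then up to time $\tau$, gives
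$$
k_{j+1}=\alpha_jk_j+(1-\beta_j)k_{j+1},\qquad
m_{j+1}+p=\alpha_j(m_j+p)+(1-\beta_j)m_{j+1}.
$$
With (6), these identities yield
$$
\beta_jk_{j+1}=\alpha_jk_j,\qquad
\alpha_jm_j=\beta_jm_{j+1}+(1-\alpha_j)p\ge\beta_j(m_{j+1}+p).
$$
Since $p>0$, all $k_j$ and $\alpha_j$ are positive. Hence so are $\beta_j$ and $m_j$ for $j\le R$, and $k_{j+1}/k_j\ge(m_{j+1}+p)/m_j$. Taking the product over $j$, we get
$$
k_{R+1}\ge\prod_{j=1}^R\frac{m_{j+1}+p}{m_j}=p\prod_{j=1}^R\Big(1+\frac p{m_j}\Big).
$$
The claim follows from the convexity of $s\mapsto\ln(1+p/s)$. □

## 7 Hardness of approximation

We can now prove the main result.

**Theorem 3** *Fix $0<\varepsilon<1/\pi$. Consider networks with one entry, one exit and three integer weight values $1<\mu<\kappa$, in which every shortest path routing satisfies*
$$
\kappa\le\|G(\mathbf x^{\rm sp})\|_H\le(1+\varepsilon)\kappa .
$$

(a) *With weights written in binary, it is NP-hard to distinguish between*
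$$
\gamma^*\ge(1-\varepsilon)\kappa\qquad\text{and}\qquad\gamma^*\le\frac{\kappa}{(2-\varepsilon)n}.
$$

(b) *With $\kappa$ bounded by a polynomial in $n$ that depends only on $\varepsilon$, it is NP-hard to distinguish between*
$$
\gamma^*\ge(1-\varepsilon)\kappa\qquad\text{and}\qquad\gamma^*\le\frac{\kappa}{(\frac1\pi-\varepsilon)\ln(n\kappa)}.
$$

*Proof* We reduce from 3-SAT, using the network of Sect. 6. Fix a small $\delta\le\frac1{10}$ with $1/\delta$ an integer. By repeating clauses, we may assume that the cell size $N$ exceeds any given constant depending on $\delta$.

1. *Parameters.* Put
$$
R=N^3,\qquad n_0=RN+2,\qquad T=24n_0^3/\delta^2,\qquad L=T/\delta .
$$
In case (a) take $K=(L+n_0)/\delta$, and in case (b) take $K=\lceil\delta^{-2}\ln N\rceil$. The network has $n=L+n_0+K=O_\delta(N^{12})$ interior nodes. Let $\eta_k$ and $\theta$ be as in the corresponding case of Lemma 2, and set
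$$
\omega=n+\lceil1/\eta_K\rceil,\qquad \mu=K\omega,\qquad\kappa=n_0\mu/\delta .
$$
The door has weight $\kappa$. The cell nodes outside the copies of $A$ have weight $\mu$, and we call them *heavy*. All other interior nodes have weight $1$. These numbers have $O_\delta(K+\ln n)$ bits, so the construction takes polynomial time.

Every path from the entry to the exit contains the door, and its weight is at most $\kappa+(n_0-2)\mu+n\le(1+\delta)\kappa$. Hence
$$
\kappa\le\|G(\mathbf x^{\rm sp})\|_H\le(1+\delta)\kappa. \tag{7}
$$

2. *Satisfiable formulas.* Use the two paths of Lemma 4(ii) in every cell. At the hub choose a room uniformly, and leave room $k$ with probability $\eta_k$. At all unused nodes follow $\mathbf x^{\rm sp}$. This routing is admissible.

The expected number of visits to nodes of weight $1$ is at most $\omega$. By (1), these nodes contribute at most $\omega$ to the Hankel norm. Every other visited node lies on the way home. It is visited exactly once, at a time with distribution $g(\cdot-t_0)$ for some $t_0\le n$. The total weight of these nodes is at most $(1+\delta)\kappa$. Since $\omega\le\delta\kappa/(2K)\le\delta\kappa\theta$, Lemma 2 and the triangle inequality give
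$$
\gamma^*\le\omega+(1+\delta)\kappa\theta\le(1+2\delta)\kappa\theta. \tag{8}
$$

3. *Unsatisfiable formulas.* In steps 3–5 we assume that $\varphi$ is unsatisfiable and prove
$$
\gamma^*\ge(1-3\delta)\kappa. \tag{9}
$$
It suffices to consider an admissible routing with $\|G(\mathbf x)\|_H\le\kappa$. We first bound $\tau$. The sequence
$$
h^0(t)=\mathbb E[c_{X_{L+t}};\ L+t<\tau]\le h(L+t)
$$
comes from a stable positive system on the $RN$ cell nodes. By Lemma 1(i) its sum is at most $2n_0\kappa$. So the expected number of visits to heavy nodes before $\tau$ is at most $2n_0\kappa/\mu=2n_0^2/\delta$.

The cell nodes of weight $1$ induce an acyclic graph, since $A$ is acyclic and every arc to a preceding cell ends in a heavy node. Each run of such nodes therefore has length less than $n_0$. It follows that $\mathbb E(\tau-L)\le n_0(1+2n_0^2/\delta)\le3n_0^3/\delta$. Markov's inequality gives
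$$
\mathbb P(\tau\ge L+T)\le\delta/8. \tag{10}
$$

4. *The hub is rarely reached.* Suppose that $p\ge\delta$. For $j\le R$, let $Z_j$ be the number of visits to $u_j$ up to time $\tau$. Then $\mathbb EZ_j=m_j+p$ and $\mathbb P(Z_j\ge1)\ge p$. Conditionally on $Z_j\ge1$, the variable $Z_j$ is geometric by the Markov property. Hence $\mathbb EZ_j^2\le2(\mathbb EZ_j)^2/p$. The Cauchy–Schwarz inequality and (10) give
$$
\mathbb E[Z_j;\ \tau\ge L+T]\le\tfrac12\,\mathbb EZ_j .
$$

Up to time $\tau$, the node $v_j$ is visited at least $Z_j-1$ times. Its expected number of visits at times $L,\dots,L+T-1$ is therefore at least $m_j/2-1$. Each $v_j$ has weight at least $\mu$. Applying Lemma 1(ii) to $h(L+\cdot)$, we obtain
$$
\mu R\Big(\frac{\bar m}2-1\Big)\le\sum_{t<T}h(L+t)\le\Lambda(T)\kappa .
$$
Since $\kappa/(\mu R)\le2N/\delta$, this gives $\bar m\le2+4N\Lambda(T)/\delta=O_\delta(N\ln N)$. Proposition 1 now shows that
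$$
k_{R+1}\ge\delta\,(1+\delta/\bar m)^{N^3}\ge\exp\big(c_\delta N^2/\ln N\big)
$$
for some $c_\delta>0$ and all large $N$.

On the other hand, Lemma 1(i) gives $\mu k_{R+1}\le\sum_th(t)\le2n\kappa$. Thus $k_{R+1}\le2nn_0/\delta=O_\delta(N^{16})$. The two estimates are incompatible for large $N$, and so $p<\delta$.

5. *Arrival at the door.* By step 4 and (10), the visitor is at the door at some time between $L$ and $L+T$ with probability at least $1-2\delta$. Lemma 1(iii) gives $\|G(\mathbf x)\|_H\ge(1-\delta)(1-2\delta)\kappa$, which proves (9).

6. *Size of the gap.* In case (a) we have $n=(1+\delta)K$, and (8) gives
$$
\frac\kappa{\gamma^*}\ge\frac{(1-\delta)^6}{(1+\delta)(1+2\delta)}\,2n .
$$
In case (b), the definitions give $n\kappa\le N^{30}(1-\delta)^{-K}$ for large $N$. So $\kappa$ is polynomially bounded, and
$$
\ln(n\kappa)\le\delta K\Big(30\delta+\frac1{1-\delta}\Big).
$$
By (8),
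$$
\frac\kappa{\gamma^*}\ge\frac{(1-\delta)\,\delta K}{(1+2\delta)\pi}\ge\big(1-O(\delta)\big)\frac{\ln(n\kappa)}\pi ,
$$
with an absolute constant in $O(\delta)$. Together with (7) and (9), these estimates prove both assertions once $\delta$ is small enough in terms of $\varepsilon$. □

**Corollary 1** *Let $0<\varepsilon<1/\pi$, and suppose $\mathrm P\ne\mathrm{NP}$. No polynomial-time algorithm returns, for every network with integer weights, an admissible rational routing with $\|G(\mathbf x)\|_H\le(2-\varepsilon)n\,\gamma^*$. The same holds for the factor $(\frac1\pi-\varepsilon)\ln(n\kappa)$, even with weights written in unary. Both statements remain true if the guarantee is required only for large $n$.*

*Proof* Apply Theorem 3 with a sufficiently small $\varepsilon'$ in place of $\varepsilon$. The Hankel norm of the returned routing then separates the two cases by a rational threshold $\gamma>0$.

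This comparison takes polynomial time. The Gramians $W_c,W_o$ solve nonsingular linear systems with rational coefficients. Moreover, $\|G(\mathbf x)\|_H\le\gamma$ holds exactly when the rational matrix $\gamma^2W_c-W_cW_oW_c$ is positive semidefinite. □

*Remark 2* The networks in case (a) have $\nu\ge K=n/(1+\delta)$. So the coefficient $2$ in the guarantee $2\nu+O(\log n)$ of Theorems 1 and 2 cannot be lowered by a polynomial-time algorithm either, unless $\mathrm P=\mathrm{NP}$.

## 8 Examples

*Example 1* For unit weights, Theorem 2 shows that $\gamma^*$ depends only on the distances $d_i$. Its square is the largest eigenvalue of $\sum_iH(h_i)^2$, where $h_i$ is the indicator of $\{0,\dots,d_i-1\}$. For four entries with distances $2,2,2,1$, the nonzero block of this matrix is
$$
3\begin{bmatrix}2&1\\1&1\end{bmatrix}+\begin{bmatrix}1&0\\0&0\end{bmatrix}=\begin{bmatrix}7&3\\3&3\end{bmatrix},
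$$
so that $(\gamma^*)^2=5+\sqrt{13}\approx8.6056$. This agrees, to all printed digits, with the value reported in [5, Sect. 10.4] after 2469 serious steps on a network with four entries and unit weights.

*Example 2* With unequal weights, minimizing the Hankel norm can force a very slow evacuation. Let one entry lead to $K$ rooms of weight $1$. Each room has a loop and an arc to a common door of weight $\kappa$, which leads to the exit. Under shortest path routing every visitor leaves after two steps, and the Hankel norm is at least $\kappa$.

Now use the waiting probabilities of Lemma 2(a) with $\delta=\frac1{10}$. The door contributes less than $0.95\,\kappa/K$ to the norm, and the contribution of the rooms does not depend on $\kappa$. Hence $\gamma^*<\kappa/K$ for large $\kappa$.

For every routing with $\|G(\mathbf x)\|_H\le\kappa/K$, Lemma 1(ii) gives
$$
\mathbb P(\text{the door is reached before time }T)\le\Lambda(T)/K .
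$$
Under all these routings, the time needed to evacuate half of the visitors is at least $e^{\pi K/2-\pi-1}$.

## 9 Conclusion

We have compared Hankel-optimal routing with routing along shortest paths. Shortest paths are optimal for equal weights. In general they lose a factor of at most $2n$, and at most $\frac1\pi\ln(n\kappa)+2$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time method improves either leading constant. A loss of more than logarithmic size requires many disjoint cycles, as a consequence of a norm inequality valid for all stable positive discrete-time systems without direct transmission. The reduction uses cycles and a growing weight ratio, so it leaves open the approximability of (2) on acyclic networks and for fixed $\kappa>1$.
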